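# The Curse of Dimensionality in Kernel Distribution Regression: Minimax Rates for Mean and Optimal Transport Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the learning rate of kernel distribution regression depends on the dimension $d$ of the space on which the input distributions live. Existing rates rest on an assumed eigenvalue decay, and quantifying their dependence on $d$ was left open by Bachoc, Béthune, González-Sanz and Loubes. Our answer, which is worst-case over the law of the inputs, has three parts: 1) For the Gaussian kernel on any Hilbertian embedding, the decay exponent is $1+2\alpha$, where $\alpha$ is the exponent of the Kolmogorov widths of the embedded set. 2) This exponent equals $2s/d$ for Sobolev mean embeddings of order $s$, $1+2/\max\{d,2\}$ for the sliced Wasserstein embedding, and $1+1/d$ for the embedding by Brenier maps. 3) For Gaussian mean embeddings and Sinkhorn embeddings the dimension does not affect the exponent of the rate: with exactly observed inputs the minimax risk is $n^{-1}\exp((\log n)^{d/(d+1)+o(1)})$. For all but the Brenier embedding we also find the exact order of the additional risk when each distribution is seen through $m$ samples.

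## 1 Introduction

We derive minimax rates, explicit in the dimension, for regression on probability measures over $\Omega=[0,1]^d$. The problem has two levels of randomness. Measures $\mu_0,\dots,\mu_n$ are drawn independently from a law $\mathcal L$ on $\mathcal P(\Omega)$, and each $\mu_i$ is observed through the empirical measure $\hat\mu_i$ of a bag of $m$ independent samples. The case $m=\infty$ means $\hat\mu_i=\mu_i$.

Following [3, 11, 14], we fix an embedding $\mu\mapsto x_\mu$ into a Hilbert space $\mathcal H$ and use the kernel $K(x,x')=\exp(-\|x-x'\|^2)$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space (RKHS), and put
$$\Phi(x)=K(x,\cdot),\qquad T_{\mathcal L}=E_{\mu\sim\mathcal L}[\Phi(x_\mu)\otimes\Phi(x_\mu)].$$
The labels are $Y_i=f_*(x_{\mu_i})+\xi_i$ with independent noise $\xi_i\sim N(0,1)$. For a fixed $c\in[1,2]$, the pair $(\mathcal L,f_*)$ is *admissible* if $f_*=T_{\mathcal L}^{(c-1)/2}g$ for some $\|g\|\le1$. When $c=1$ this just says $\|f_*\|\le 1$. We study
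$$\textbf{Eigenvalue decay:}\qquad \lambda_j^*=\sup_{\mathcal L}\lambda_j(T_{\mathcal L}),\tag{1}$$
$$\textbf{Minimax risk:}\qquad \mathcal R_{n,m}=\inf_{\hat h}\ \sup_{(\mathcal L,f_*)\text{ admissible}}\mathbb E\big[(\hat h(\hat\mu_0)-f_*(x_{\mu_0}))^2\big].\tag{2}$$
Here $\lambda_j$ is the $j$-th largest eigenvalue, and $\hat h$ is any predictor built from $(\hat\mu_i,Y_i)_{i=1}^n$.

The existing theory assumes $\lambda_j(T_{\mathcal L})\lesssim j^{-b}$ and concludes that the rate is $n^{-bc/(bc+1)}$ when the bags are large. The dimension is hidden in that assumption. Since $\mathcal P(\Omega)$ is infinite-dimensional, it is not even clear that any $b>1$ holds for all $\mathcal L$. Bachoc et al. [3, Section 4.2] expect a curse of dimensionality and observe one numerically, and they state that quantifying the dependence on $d$ is open.

We settle this question in the worst case over $\mathcal L$; see Table 1. The expected curse occurs for three standard embeddings. For two others, $d$ enters only through a subpolynomial factor.

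**Table 1.** The content of Theorem 4.1, with $\bar d=\max\{d,2\}$. The risk $\mathcal R_{n,m}$ has the order of the sum of the last two columns.

| Embedding | Exponent $b_*$ | Dependence on $n$ | Dependence on $m$ |
|---|---|---|---|
| Sliced Wasserstein | $1+2/\bar d$ | $n^{-b_*c/(b_*c+1)+o(1)}$ | $m^{-c/2}$ |
| Sobolev mean, order $s$ | $2s/d$ | $n^{-b_*c/(b_*c+1)+o(1)}$ | $m^{-1}$ |
| Brenier map | $1+1/d$ | $n^{-b_*c/(b_*c+1)+o(1)}$ | only $m=\infty$ is treated |
| Gaussian mean | $\infty$ | $n^{-1}\exp\Theta\big((\log n/\log\log n)^{d/(d+1)}\big)$ | $m^{-1}$ |
| Sinkhorn | $\infty$ | $n^{-1}\exp\big((\log n)^{d/(d+1)+o(1)}\big)$ | $m^{-1}$ |

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $d$, the embedding and the fixed exponents. They never depend on $n$, $m$, $\mathcal L$ or $f_*$.

### 1.1 Summary of the Main Results

1. Theorem 2.3 characterizes the decay of (1) by Kolmogorov widths, for an arbitrary embedding. Passing from the linear kernel to the Gaussian kernel costs nothing in the exponent.
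2. Theorem 3.1 and Lemma 3.2 turn eigenvalue bounds into upper and lower bounds on (2).
3. Lemma 4.2 computes the exponent of the sliced Wasserstein embedding. The upper bound combines regularity in the direction with monotonicity in the quantile level. The lower bound uses measures made of two interleaving rows of atoms.
4. Lemmas 4.3–4.5 treat the other four embeddings, and Lemma 4.6 gives the dependence on $m$. Together these prove Theorem 4.1, our main result.
5. Proposition B.1 shows that, for the sliced Wasserstein kernel with $c=1$, the term $m^{-1/2}$ persists up to logarithms even if the test distribution is known exactly.

### 1.2 Related Works

Caponnetto and De Vito [5] proved the rate $n^{-bc/(bc+1)}$ for exactly observed inputs. Szabó et al. [14] and Fang et al. [8] carried it over to bags and mean embeddings, and Meunier et al. [11] analyzed sliced Wasserstein kernels. The closest work is [3], which reduces the sufficient bag size and covers the mean, sliced Wasserstein and Sinkhorn embeddings. None of these papers derives $b$ for these infinite-dimensional input spaces, and the recent work [17] also takes the capacity bound as an input. Without such information one has only the trace bound $b=1$, which gives the rate $n^{-c/(c+1)}$. In a different framework, Póczos et al. [12] assume that $\mathcal L$ has finite doubling dimension. Table 2 compares the kernel-based results.

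**Table 2.** Comparison with earlier analyses.

| Work | Embeddings | Derives $b$ from $d$ | Lower bound explicit in $d$ |
|---|---|---|---|
| Theorem 4.1 | the five in Table 1 | yes | yes |
| [3] | mean, sliced Wasserstein, Sinkhorn | no | no |
| [11] | sliced Wasserstein | no | no |
| [8, 14] | mean | no | no |

Several of our tools are known.

- The relation between worst-case eigenvalues and widths measured in the kernel's own feature space is studied in [15]. We need instead the widths in $\mathcal H$, before the nonlinear map $\Phi$ is applied.
- Cohen and DeVore [7] transfer widths through general holomorphic maps with a loss of one in the exponent. This gives nothing for the sliced Wasserstein and Brenier embeddings, where $\alpha\le1/2$. We avoid the loss by applying weighted $\ell^2$ summability, in the spirit of [1], to the Taylor features of [6].
- The converse in Theorem 2.3 uses the Kiefer–Wolfowitz argument [9].
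- The Sobolev estimates in Lemma 4.3 are classical, and the half-space computation in Lemma 4.4 parallels known width estimates for ridge functions [13].

## 2 Eigenvalue Decay via Kolmogorov Widths

This section applies to any embedding with the following property.

**Assumption 1.** The space $\mathcal H$ is separable, $\mu\mapsto x_\mu$ is Borel, and $E=\{x_\mu:\mu\in\mathcal P(\Omega)\}$ is totally bounded.

Put $R=\sup_{x\in E}\|x\|$ and $C_{\mathcal L}=E_{\mathcal L}[x_\mu\otimes x_\mu]$. Define the Kolmogorov widths and the worst-case effective dimension by
$$\kappa_J=\inf_{\dim V\le J}\ \sup_{x\in E}\operatorname{dist}(x,V),\qquad \mathcal N^*(\lambda)=\sup_{\mathcal L}\operatorname{tr}\big[T_{\mathcal L}(T_{\mathcal L}+\lambda)^{-1}\big].$$

Let $x_j$ be the coordinates of $x$ in an orthonormal basis. Expanding $e^{2\langle x,x'\rangle}$ shows that $\Phi(x)$ can be identified isometrically with the square-summable family
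$$\Phi(x)_\nu=e^{-\|x\|^2}\prod_j\frac{(\sqrt2\,x_j)^{\nu_j}}{\sqrt{\nu_j!}},\tag{3}$$
where $\nu$ runs over the finitely supported sequences of nonnegative integers.

### 2.1 Bounds from Cubes and Ellipsoids

**Lemma 2.1.** Under Assumption 1, the following hold.

1. If $A\ne0$ is a bounded linear map from $\mathcal H$ to a Hilbert space, then $\lambda_j(T_{\mathcal L})\ge2e^{-2R^2}\|A\|^{-2}\lambda_j(AC_{\mathcal L}A^*)$.
2. Let $e_1,\dots,e_M$ be orthonormal, $z\in\mathbb R^M$ and $0<a\le1/2$. Suppose that for each $\sigma\in\{\pm1\}^M$ some $x^\sigma\in E$ satisfies $\langle x^\sigma,e_i\rangle=z_i+a\sigma_i$ for all $i$. Then $\lambda^*_{2^M}\ge a^{2M}$.

*Proof.* The compression of $T_{\mathcal L}$ to the degree-one coordinates in (3) is $2E_{\mathcal L}[e^{-2\|x\|^2}x\otimes x]\succeq2e^{-2R^2}C_{\mathcal L}$. Part 1 follows from the min-max principle.

For part 2, split each $x^\sigma$ along the span of the $e_i$ and its orthogonal complement. The Gram matrix $K(x^\sigma,x^{\sigma'})$ becomes the entrywise product of $G_{\sigma\sigma'}=e^{-a^2|\sigma-\sigma'|^2}$ and a positive semidefinite matrix with unit diagonal. By the Schur product theorem, its smallest eigenvalue is at least
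$$\lambda_{\min}(G)=(1-e^{-4a^2})^M\ge(2a^2)^M.$$
Take $\mathcal L$ uniform on the $2^M$ corresponding measures. ∎

**Lemma 2.2.** Suppose that $w_j>1$ and that, in some orthonormal basis, $\sum_jw_jx_j^2\le B$ for all $x\in E$. Then for all $\tau,\theta,\lambda>0$,
$$\mathcal N^*(\lambda)\le\tau^\theta\prod_j(1-w_j^{-\theta})^{-1}+\frac{e^{2B}}{\tau\lambda}.\tag{4}$$

*Proof.* Write $w^\nu=\prod_jw_j^{\nu_j}$. By (3), every $x\in E$ satisfies
$$\sum_\nu w^\nu\Phi(x)_\nu^2=\exp\Big(-2\|x\|^2+2\sum_jw_jx_j^2\Big)\le e^{2B}.$$
Let $\Pi$ be the projection onto the coordinates with $w^\nu\le\tau$. Then $\|(I-\Pi)\Phi(x)\|^2\le e^{2B}/\tau$. By Rankin's trick, the rank $D$ of $\Pi$ is at most $\sum_\nu(\tau/w^\nu)^\theta$, which is the first term of (4). If this term is finite, Ky Fan's principle gives
$$\sum_{j>D}\lambda_j(T_{\mathcal L})\le\operatorname{tr}[(I-\Pi)T_{\mathcal L}]\le e^{2B}/\tau .$$
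Finally, $\sum_j\lambda_j/(\lambda_j+\lambda)\le D+\lambda^{-1}\sum_{j>D}\lambda_j$. ∎

### 2.2 Characterization of the Decay Exponent

For $\gamma\in\{0,1\}$ put
$$\Psi_\gamma(n)=\Big(\frac{\log n}{(\log\log n)^\gamma}\Big)^{d/(d+1)}.$$

**Theorem 2.3.** Under Assumption 1, the following hold.

1. If $\kappa_J\lesssim J^{-\alpha}$ and $1<b<1+2\alpha$, then $\mathcal N^*(\lambda)\lesssim\lambda^{-1/b}$ and $\lambda_j^*\lesssim j^{-b}$.
2. If $\lambda_j^*\lesssim j^{-b}$ with $b>1$, then $\kappa_J\lesssim J^{-(b-1)/2}$.
3. If $\kappa_J\lesssim\exp(-a_0J^{1/d}\log^\gamma(J+1))$ with $a_0>0$, then $\log\mathcal N^*(1/n)\lesssim\Psi_\gamma(n)$ for large $n$.

**Remark 1.** Decay of $C_{\mathcal L}$ for a single $\mathcal L$ would not suffice in part 1. Place the cubes $\{\pm M^{-1/2}\}^M$, $M=2,4,8,\dots$, in orthogonal subspaces, and mix their uniform laws with weights proportional to $M^{1-b}$. Then $\lambda_j(C_{\mathcal L})\asymp j^{-b}$. For each fixed $k$, however, the Walsh functions of degree $k$ give $\binom Mk$ eigenvalues of $T_{\mathcal L}$ of size $\gtrsim M^{1-b-k}$. So $T_{\mathcal L}$ has no decay exponent above $1$.

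*Proof.* For parts 1 and 3, choose subspaces $V_i$, $i\ge0$, of dimension at most $2^i$ that attain the assumed bound up to a constant. The closed span of all the $V_i$ contains $E$, so we may take it to be $\mathcal H$. Orthonormalize bases of $V_0,V_1,\dots$ in this order. Since $\dim(V_0+\dots+V_i)<2^{i+1}$, we get
$$\sum_{j\ge J}x_j^2\le\operatorname{dist}(x,V_i)^2\qquad\text{for }2^{i+1}\le J<2^{i+2}.\tag{5}$$

*Part 1.* By (5), $\sum_{j\ge J}x_j^2\lesssim J^{-2\alpha}$ on $E$. Choose $\beta\in(b-1,2\alpha)$ and set $w_j=(j+1)^\beta$. Summing over dyadic blocks shows that $\sum_j w_jx_j^2$ is bounded on $E$. With $\theta=1/(b-1)$ we have $\beta\theta>1$, so the product in (4) converges. The choice $\tau=\lambda^{-(b-1)/b}$ gives $\mathcal N^*(\lambda)\lesssim\lambda^{-1/b}$. The eigenvalue bound follows because $\mathcal N^*(\lambda_j(T_{\mathcal L}))\ge j/2$ whenever $\lambda_j(T_{\mathcal L})>0$.

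*Part 3.* By (5), there is $a>0$ such that the weights $w_j=\exp(aj^{1/d}\log^\gamma(j+1))$ satisfy $x_j^2\lesssim w_j^{-2}$ on $E$. Hence $\sum_jw_jx_j^2$ is bounded on $E$. Set
$$M=\lceil\Psi_\gamma(n)\rceil,\qquad \theta=\big(M^{1/d}\log^\gamma(M+1)\big)^{-1},\qquad \tau=n.$$
Then $\theta\log\tau\lesssim M$. Concavity gives $\log(j+1)/\log(M+1)\ge\min\{1,j/M\}$, so
$$\theta\log w_j\ge a\min\{(j/M)^2,(j/M)^{1/d}\}.$$
The function $F(z)=-\log(1-e^{-z})$ is decreasing, and therefore
$$\sum_jF(\theta\log w_j)\le M\int_0^\infty F\big(a\min\{u^2,u^{1/d}\}\big)\,du\lesssim M .$$
Now apply (4) with $\lambda=1/n$.

*Part 2.* By Lemma 2.1, $\lambda_j(C_{\mathcal L})\lesssim j^{-b}$ uniformly in $\mathcal L$. Fix a finite set $E_0\subset E$ and put $\lambda=J^{-b}$. Among the laws whose embeddings are supported on $E_0$, let $\mathcal L$ maximize $\log\det(C_{\mathcal L}+\lambda)$ on the span of $E_0$. Differentiating toward the point mass at $x\in E_0$ gives
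$$\langle x,(C_{\mathcal L}+\lambda)^{-1}x\rangle\le\operatorname{tr}[C_{\mathcal L}(C_{\mathcal L}+\lambda)^{-1}]\lesssim J.$$
If $V$ is spanned by the top $J$ eigenvectors of $C_{\mathcal L}$, it follows that
$$\operatorname{dist}(x,V)^2\lesssim(\lambda_{J+1}(C_{\mathcal L})+\lambda)J\lesssim J^{1-b}.$$
Take $E_0$ to be an arbitrarily fine net of $E$. ∎

## 3 Risk Bounds under Two-Stage Sampling

### 3.1 An Upper Bound for Constrained Ridge Regression

The law of $\hat\mu$ is itself a law on $\mathcal P(\Omega)$, so the bounds of Section 2 apply to it. This lets us separate the two levels of sampling. For $\mu\sim\mathcal L$ define
$$v=\mathbb E\|\Phi(x_{\hat\mu})-\Phi(x_\mu)\|^2,\qquad \rho^2=\mathbb E\big(f_*(x_{\hat\mu})-f_*(x_\mu)\big)^2 .$$
Since $\|T_{\mathcal L}\|\le1$, admissibility implies $\|f_*\|\le1$. Hence
$$\rho^2\le v\le2\,\mathbb E\|x_{\hat\mu}-x_\mu\|^2.\tag{6}$$
Admissibility and Hölder's inequality in an eigenbasis of $T_{\mathcal L}$ also give
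$$|\langle f_*,u\rangle|\le\|T_{\mathcal L}^{1/2}u\|^{c-1}\|u\|^{2-c}\qquad(u\in\mathcal H_K).\tag{7}$$

**Theorem 3.1.** Let $(\mathcal L,f_*)$ be admissible and $\lambda>0$. Let $\hat f$ minimize $\frac1n\sum_{i=1}^n(Y_i-f(x_{\hat\mu_i}))^2+\lambda\|f\|^2$ over the unit ball of $\mathcal H_K$. Then
$$\mathbb E\big(\hat f(x_{\hat\mu_0})-f_*(x_{\mu_0})\big)^2\le\frac{54\,\mathcal N^*(\lambda)}n+3(\lambda+v)^c+12\rho^2 .$$

**Remark 2.** The papers [3, 14] evaluate the predictor at the exact test distribution. Replacing $\hat f(x_{\hat\mu_0})$ by $\hat f(x_{\mu_0})$ changes the root mean square error by at most $\sqrt v$, so the theorem bounds that risk too.

*Proof.* Write $Z=\Phi(x_\mu)$ and $W=\Phi(x_{\hat\mu})$; both have norm one. Let $S=\mathbb E[W\otimes W]$, let $\hat S$ be its empirical version, and put $A=(S+\lambda)^{1/2}$. Then $\mathbb E\|A^{-1}W\|^2\le\mathcal N^*(\lambda)$. Let $f_\lambda$ minimize $\mathbb E(Y-\langle f,W\rangle)^2+\lambda\|f\|^2$ over the unit ball.

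*Estimation error.* Put $\Delta=\hat f-f_\lambda$. Adding the first-order optimality conditions for $\hat f$ and $f_\lambda$ gives
$$\langle(\hat S+\lambda)\Delta,\Delta\rangle\le\langle\zeta,\Delta\rangle,$$
where $\zeta$ is the centered average of the vectors $(Y_i-\langle f_\lambda,W_i\rangle)W_i$. Add $\langle(S-\hat S)\Delta,\Delta\rangle$ to both sides and use $\|\Delta\|\le2$. This yields
$$\|A\Delta\|\le\|A^{-1}\zeta\|+2\|A^{-1}(S-\hat S)\|_{\rm HS}.$$
Given $(\mu,\hat\mu)$, the second moment of $Y-\langle f_\lambda,W\rangle$ is at most $5$. The two norms on the right therefore have second moments at most $5\mathcal N^*(\lambda)/n$ and $\mathcal N^*(\lambda)/n$. Thus $\mathbb E\|A\Delta\|^2\le18\mathcal N^*(\lambda)/n$.

*Approximation error.* Put $D=f_\lambda-f_*$. The optimality condition for $f_\lambda$, tested at $f_*$, gives
$$\|AD\|^2\le\mathbb E[\langle f_*,Z-W\rangle\langle W,D\rangle]-\lambda\langle f_*,D\rangle\le\rho\|AD\|+\lambda|\langle f_*,D\rangle|.$$
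We have $\|D\|\le\|AD\|/\sqrt\lambda$ and
$$\|T_{\mathcal L}^{1/2}D\|\le\|S^{1/2}D\|+\sqrt v\,\|D\|\le\sqrt{1+v/\lambda}\,\|AD\|.$$
By (7), $\lambda|\langle f_*,D\rangle|\le\lambda^{1/2}(\lambda+v)^{(c-1)/2}\|AD\|$. Hence $\|AD\|\le\rho+(\lambda+v)^{c/2}$.

The prediction error equals $\langle\Delta,W_0\rangle+\langle D,W_0\rangle+\langle f_*,W_0-Z_0\rangle$. Its root mean square is at most $\sqrt{18\mathcal N^*(\lambda)/n}+(\lambda+v)^{c/2}+2\rho$. Squaring proves the claim. ∎

### 3.2 Lower Bounds

The next lemma records the forms of Assouad's and Le Cam's methods [16] that we need.

**Lemma 3.2.**

1. If $(\lambda_J^*)^c>J/n$, then $\mathcal R_{n,m}\ge J/(30n)$. This holds even for predictors that also observe $\mu_0,\dots,\mu_n$.
2. Let $(\mathcal L,f_*)$ be admissible, and let $\mathcal L$ give mass at least $1/3$ to each of $\mu$ and $\mu'$. If $\mathrm{TV}(\mu^{\otimes m},\mu'^{\otimes m})\le1/2$, then $\mathcal R_{n,m}\ge(f_*(x_\mu)-f_*(x_{\mu'}))^2/12$.

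*Proof.* For part 1, choose $\mathcal L$ with $\lambda_J(T_{\mathcal L})^c\ge J/n$. Let $u_j$ be orthonormal eigenvectors of $T_{\mathcal L}$ with eigenvalues $\lambda_j$. The functions $\lambda_j^{-1/2}u_j$ are orthonormal in $L^2(\mathcal L)$, and each
$$f_\sigma=n^{-1/2}\sum_{j\le J}\sigma_j\lambda_j^{-1/2}u_j,\qquad\sigma\in\{\pm1\}^J,$$
is admissible. Flipping one sign changes the law of the training data by Kullback–Leibler divergence $2$. The inequality $\int\min\{dP,dQ\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ shows that, for uniform $\sigma$, any estimate of $\sigma_j$ errs with probability at least $e^{-2}/4>1/30$.

By Jensen's inequality we may average the predictor over the test bag, which makes it an element of $L^2(\mathcal L)$. Each of its first $J$ coefficients that has the wrong sign contributes at least $1/n$ to the risk. This proves part 1.

For part 2, condition on the training data and integrate $(h-a)^2+(h-a')^2\ge(a-a')^2/2$ against $\frac13\min\{\mu^{\otimes m},\mu'^{\otimes m}\}$. This measure has mass at least $1/6$. ∎

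## 4 Application to Mean and Optimal Transport Embeddings

Fix $\varepsilon>0$ and let $k_\varepsilon(y,z)=e^{-|y-z|^2/(2\varepsilon)}$. We consider five embeddings.

- **Sliced Wasserstein** [3, 11]. Here $x_\mu(\theta,t)$ is the $t$-quantile of $\theta\cdot X$ for $X\sim\mu$. The space is $\mathcal H=L^2(\mathbb S^{d-1}\times[0,1])$ with the uniform probability measure.
- **Sobolev mean** [14]. Here $x_\mu=\int k(\cdot,z)\mu(dz)$, where $k$ is translation invariant with Fourier transform $\asymp(1+|\xi|^2)^{-s}$ and $s>d/2$. The space $\mathcal H$ is the RKHS of $k$, that is, $H^s(\mathbb R^d)$ with an equivalent norm. Matérn and Laplace kernels are examples.
- **Brenier map** [4]. Here $x_\mu\in L^2(\Omega;\mathbb R^d)$ is the gradient of a convex function that pushes Lebesgue measure $U$ on $\Omega$ to $\mu$.
- **Gaussian mean** [6, 14]. This is the mean embedding into the RKHS of $k_\varepsilon$.
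- **Sinkhorn** [2, 3]. Define
$$(S_\nu h)(y)=-\varepsilon\log\int k_\varepsilon(y,z)e^{h(z)/\varepsilon}\nu(dz).$$
The system $g=S_\mu h$, $h=S_Ug$ has a continuous solution, unique up to adding opposite constants. Then $x_\mu=g-\int g\,dU\in L^2(U)$.

All five are bounded and continuous for weak convergence. Since $\mathcal P(\Omega)$ is compact, Assumption 1 holds.

Let $e_m=m^{-c/2}$ for the sliced Wasserstein embedding, and $e_m=1/m$ for the mean and Sinkhorn embeddings. For the Brenier embedding we take $m=\infty$. In all cases $e_\infty=0$.

**Theorem 4.1.** Let $c\in[1,2]$. The following hold for all sufficiently large $n$, uniformly in $m$.

1. For the sliced Wasserstein, Sobolev mean and Brenier embeddings, let $b_*$ be $1+2/\bar d$, $2s/d$ and $1+1/d$, respectively. For every $b\in(1,b_*)$,
$$j^{-b_*}\lesssim\lambda_j^*\lesssim j^{-b},\qquad n^{-\frac{b_*c}{b_*c+1}}+e_m\ \lesssim\ \mathcal R_{n,m}\ \lesssim\ n^{-\frac{bc}{bc+1}}+e_m .$$
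2. Let $\gamma=1$ for the Gaussian mean embedding and $\gamma=0$ for the Sinkhorn embedding. There is a constant $C$ such that
$$\frac{\exp(\Psi_1(n)/C)}n+e_m\ \lesssim\ \mathcal R_{n,m}\ \lesssim\ \frac{\exp(C\Psi_\gamma(n))}n+e_m .$$

The upper bounds on the risk are attained by the estimator of Theorem 3.1.

**Remark 3.** Take $c=1$. For the Sobolev mean embedding the rate in $n$ is $n^{-2s/(2s+d)+o(1)}$. Thus nonlinear regression on all of $\mathcal P(\Omega)$ has the same exponent as Sobolev regression on $\Omega$. For the sliced Wasserstein embedding with $d\ge2$ the rate is $n^{-(d+2)/(2d+2)+o(1)}$, and the bag size needed to reach it is $n^{(d+2)/(d+1)+o(1)}$.

**Remark 4.** A single law attains the exponent $b_*$. If $\mathcal L_i$ witnesses the eigenvalue lower bound at $j=2^i$, then the mixture $\mathcal L\propto\sum_{i\ge1}i^{-2}\mathcal L_i$ has $\lambda_j(T_{\mathcal L})=j^{-b_*+o(1)}$.

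The proof occupies the rest of this section. By monotonicity, it suffices to prove polynomial bounds on $\kappa_J$ and $\lambda^*_J$ along a sequence of indices with bounded consecutive ratios. The same is true of the hypothesis of Theorem 2.3(3).

### 4.1 The Sliced Wasserstein Embedding

Let $\mathbf e=(1,0,\dots,0)$ and $\nu_p=p\delta_0+(1-p)\delta_{\mathbf e}$. The quantile functions of $\nu_p$ and $\nu_{p'}$ in direction $\theta$ differ by $|\theta_1|$ on an interval of length $|p-p'|$, and agree elsewhere. Hence
$$\|x_{\nu_p}-x_{\nu_{p'}}\|^2=|p-p'|/d.\tag{8}$$

**Lemma 4.2.** For the sliced Wasserstein embedding, $\kappa_J\lesssim J^{-\alpha}$ for every $\alpha<1/\bar d$, and $\lambda_J^*\gtrsim J^{-1-2/\bar d}$.

*Proof.* *Upper bound.* Every $x\in E$ is bounded by $\sqrt d$, nondecreasing in $t$, and $\sqrt d$-Lipschitz in $\theta$ for each $t$. The dyadic cubes of side $2^{-i}$ cut the sphere into $O(2^{i(d-1)})$ cells. Let $P_i$ average in $\theta$ over these cells, and put $D_0=P_0$ and $D_i=P_i-P_{i-1}$. Then
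$$\|x-P_ix\|_\infty\lesssim2^{-i},\qquad\|D_ix\|_\infty\lesssim2^{-i}.$$
For each $\theta$, the function $D_ix(\theta,\cdot)$ is a difference of two bounded monotone functions, so its total variation is $O(1)$.

Let $Q_M$ average in $t$ over $M$ equal intervals. The oscillations of $D_ix(\theta,\cdot)$ on these intervals are each $O(2^{-i})$ and sum to $O(1)$. Therefore
$$\|(I-Q_M)D_ix\|^2\lesssim2^{-i}/M .$$
Fix $L\ge0$ and choose $M_i=2^{2L-i}$. Then $\sum_{i\le L}Q_{M_i}D_ix$ is within $O((L+1)2^{-L})$ of $x$. It lies in a fixed space of dimension
$$\lesssim\sum_{i\le L}2^{i(d-1)}2^{2L-i}\le(L+1)2^{L\bar d}.$$
This proves the bound on $\kappa_J$.

*Lower bound for $d\le2$.* Take $\mu=\nu_p$ with $p$ uniform on $[0,1]$. Integrating over $\{\theta_1>0\}$ is a bounded linear map that sends $x_{\nu_p}$ to a fixed positive multiple of $1_{\{t>p\}}$. The second-moment kernel of this indicator is $\min\{t,t'\}$, whose eigenvalues are $\pi^{-2}(j-\frac12)^{-2}$. Apply Lemma 2.1(1).

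*Lower bound for $d\ge3$.* For $(u,t)\in[0,1]^{d-1}\times[\frac14,\frac34]$ define
$$(Ax)(u,t)=|(1,u)|\;x\Big(\frac{(1,u)}{|(1,u)|},t\Big).$$
By a change of variables, $A$ is a bounded map into $L^2$ of this box. The value $(Ax_\mu)(u,t)$ is the $t$-quantile of $(1,u)\cdot X$.

Fix an integer $P\ge1$. Let $\mathcal I$ consist of the pairs $(N,k)$ with $N$ even, $8dP\le N<16dP$, and $k\in\{P,\dots,2P-1\}^{d-1}$. There are $J=4dP^d$ such pairs. Define
$$\mu_{N,k}=\frac1{2N}\sum_{i=0}^{N-1}\big(\delta_{(i/N,\,0)}+\delta_{(i/N,\,2k/N)}\big)\in\mathcal P(\Omega).$$
After multiplication by $N$, the projected atoms are $i$ and $i+z$ for $0\le i<N$, where $z=2k\cdot u\in[0,N/2]$. For almost every $u$ we can write $z=q+\varphi$ with $q$ an integer and $0<\varphi<1$. Sort the projected atoms as $y_0<\dots<y_{2N-1}$. Counting the smaller atoms gives
$$y_{2i-q}=i,\qquad y_{2i-q+1}=i+\varphi\qquad(q\le i\le N-1).$$
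Equivalently, for $q\le r\le2N-1-q$,
$$y_r=\frac{r+z}2-\frac14+\frac{(-1)^r}4\Lambda(z),\qquad\Lambda(z)=(-1)^q(1-2\varphi).$$
For almost every $t\in[\frac14,\frac34]$, the $t$-quantile has rank $r=\lfloor2Nt\rfloor\in[N/2,3N/2-1]$, which lies in this range. Consequently
$$(Ax_{\mu_{N,k}})(u,t)=F_1(t)+F_2(u)+\frac1{4N}(-1)^{\lfloor2Nt\rfloor}\Lambda(2k\cdot u)\tag{9}$$
for some functions $F_1,F_2$ depending on $(N,k)$. The square wave and the triangle wave in (9) have the Fourier series
$$(-1)^{\lfloor2Nt\rfloor}=\frac4\pi\sum_{l\text{ odd}}\frac{\sin(2\pi lNt)}l,\qquad\Lambda(2k\cdot u)=\frac8{\pi^2}\sum_{l\text{ odd}}\frac{\cos(2\pi l\,k\cdot u)}{l^2}.$$

The functions $\psi_{N,k}=\sin(2\pi Nt)\cos(2\pi k\cdot u)$, $(N,k)\in\mathcal I$, are orthogonal on the box and have squared norm $1/8$. They are also orthogonal to all functions of $t$ alone and of $u$ alone. Every harmonic with $l\ge3$, in either variable, falls outside the frequency range of $\mathcal I$. So the projection $\Pi$ onto their span satisfies
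$$\Pi Ax_{\mu_{N,k}}=\frac8{\pi^3N}\,\psi_{N,k}.$$
For $\mathcal L$ uniform on these measures, Lemma 2.1(1) gives $\lambda_J(T_{\mathcal L})\gtrsim J^{-1}P^{-2}\asymp J^{-1-2/d}$. ∎

### 4.2 The Sobolev Mean and Brenier Embeddings

Divide $\Omega$ into $\ell^d$ equal cubes with centers $y_i$. Fix a smooth function with compact support in $(0,1)^d$ and value $1$ at the center. Let $\mathcal G_\ell$ be the span of its rescaled copies in the small cubes. This space has dimension $\ell^d$, and each $g\in\mathcal G_\ell$ satisfies
$$\|g\|_{L^2}^2\asymp\ell^{-d}\sum_ig(y_i)^2,\qquad\|g\|_{H^r}\lesssim\ell^r\|g\|_{L^2}\quad(r\ge0).\tag{10}$$
For integer $r$ this follows from the disjointness of the supports. Other values of $r$ follow by Hölder's inequality in the Fourier domain.

**Lemma 4.3.** For the Sobolev mean embedding, $\kappa_J\lesssim J^{-(s/d-1/2)}$ and $\lambda_J^*\gtrsim J^{-2s/d}$.

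*Proof.* Let $\chi$ be smooth, equal to $1$ on $\Omega$, and supported in $(-1,2)^d$. The map $g\mapsto\chi g$ is bounded from $\mathcal H$ to the periodic Sobolev space of order $s$ on $[-1,2]^d$. By Cauchy–Schwarz, truncating the Fourier series of $\chi g$ to the indices $|k|_\infty\le\ell$ has uniform error $\lesssim\ell^{d/2-s}\|g\|$. So the functional $g\mapsto\int g\,d\mu=\langle g,x_\mu\rangle$ is within $O(\ell^{d/2-s})$ of a fixed space of functionals of dimension $O(\ell^d)$. This bounds $\kappa_J$.

For $\mathcal L$ uniform on the measures $\delta_{y_i}$, (10) gives $\langle g,C_{\mathcal L}g\rangle\gtrsim\ell^{-2s}\|g\|^2$ on $\mathcal G_\ell$. Apply the min-max principle and Lemma 2.1(1). ∎

**Lemma 4.4.** For the Brenier embedding, $\kappa_J\lesssim J^{-1/(2d)}$ and $\lambda_J^*\gtrsim J^{-1-1/d}$.

*Proof.* Write $x_\mu=\nabla\phi$, with $\phi$ convex on $\mathbb R^d$ and $\nabla\phi\in\Omega$. If $\phi$ is smooth, its Hessian is positive semidefinite, so
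$$\int_\Omega\|\nabla^2\phi\|_{\rm HS}\le\int_\Omega\Delta\phi\le d.$$
By the $L^1$ Poincaré inequality, averaging $\nabla\phi$ over the small cubes has $L^1$ error $O(1/\ell)$. The error is also uniformly bounded, so its squared $L^2$ norm is $O(1/\ell)$. Mollification extends this to every $\phi$. The averages lie in a space of dimension $d\ell^d$, which bounds $\kappa_J$.

For the lower bound, let $o$ be the center of $\Omega$. Draw $\theta$ uniformly from the sphere and $t$ uniformly from $[-\sqrt d,\sqrt d]$. The field
$$x(y)=o+\tfrac12\theta\,1_{\{\theta\cdot y>t\}}$$
is the gradient of a convex function and takes values in $\Omega$, so it belongs to $E$. For $g\in\mathcal G_\ell$, the divergence theorem gives $\langle x,\nabla g\rangle=-\frac12\int_{\theta\cdot y=t}g$. By the Fourier slice theorem and polar coordinates,
$$\mathbb E\langle x,\nabla g\rangle^2\asymp\int_{\mathbb R^d}|\hat g(\xi)|^2|\xi|^{1-d}\,d\xi .$$
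By (10) and Markov's inequality, at least half of the mass of $|\hat g|^2$ lies in a ball of radius $O(\ell)$. The right side is therefore $\gtrsim\ell^{1-d}\|g\|_{L^2}^2\gtrsim\ell^{-d-1}\|\nabla g\|_{L^2}^2$. Since $\nabla\mathcal G_\ell$ has dimension $\ell^d$, Lemma 2.1(1) finishes the proof. ∎

### 4.3 The Gaussian Mean and Sinkhorn Embeddings

For a nonzero finite positive measure $\omega$ on $\Omega$, put $G_\omega=\int k_\varepsilon(\cdot,z)\omega(dz)$. For the Sinkhorn embedding,
$$E=\Big\{-\varepsilon\log G_\omega+\varepsilon\int\log G_\omega\,dU\ :\ \omega\Big\}.\tag{11}$$
Indeed, given $\mu$ we take $\omega=e^{h/\varepsilon}\mu$. Conversely, given $\omega$ we set $g=-\varepsilon\log G_\omega$, $h=S_Ug$ and
$$\mu(dz)=e^{-h(z)/\varepsilon}\omega(dz)=\Big(\int\frac{k_\varepsilon(y,z)}{G_\omega(y)}U(dy)\Big)\omega(dz).\tag{12}$$
This is a probability measure, and $g=S_\mu h$.

**Lemma 4.5.** For the Gaussian mean and Sinkhorn embeddings, the hypothesis of Theorem 2.3(3) holds with $\gamma=1$ and $\gamma=0$, respectively. In both cases, for all large even $\ell$ and $M=\ell^d/2$,
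$$\lambda^*_{2^M}\ge\exp(-C\ell^{d+1}\log\ell).$$

*Proof.* *Widths.* The kernel $k_\varepsilon$ has the features $e^{-|z|^2/(2\varepsilon)}\prod_iz_i^{r_i}/\sqrt{\varepsilon^{r_i}r_i!}$, indexed by $r\in\mathbb N_0^d$. On $\Omega$, the features with $|r|_\infty\ge\ell$ have squared sum
$$\lesssim\sum_{j\ge\ell}\varepsilon^{-j}/j!\lesssim e^{-\frac12\ell\log\ell}.$$
By convexity the same bound holds for mean embeddings. This gives $\gamma=1$.

For the Sinkhorn embedding, normalize $\omega$ in (11) to have mass one. Up to a quadratic polynomial, $x_\mu$ equals $-\varepsilon\log I$, where
$$I(y)=\int e^{(z\cdot y-|z|^2/2)/\varepsilon}\omega(dz).$$
If $\operatorname{Re}y\in[-1,2]^d$ and $|\operatorname{Im}y|_1\le\varepsilon$, the integrand has argument in $[-1,1]$. On this set $\operatorname{Re}I$ is bounded below by a positive constant and $|I|$ is bounded above, uniformly in $\omega$. Thus $\log I$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $\Omega$, and its tensor Chebyshev coefficients decay geometrically. Polynomials of coordinate degree less than $\ell$ therefore approximate $E$ with an error exponentially small in $\ell$. This gives $\gamma=0$.

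*The Gram matrix.* Let $\mathbf G=(k_\varepsilon(y_i,y_j))$ be the Gram matrix of the $2M$ cube centers, and let $\eta\le1$ be its smallest eigenvalue. We claim that
$$\eta\ge e^{-C\ell\log\ell}.\tag{13}$$
The matrix is a tensor power, so it suffices to take $d=1$. Then $\mathbf G=DVD$, where $D$ is diagonal with entries in $[e^{-1/(2\varepsilon)},1]$, and $V_{ij}=z_i^j$ with $z_i=e^{i/(\varepsilon\ell^2)}$ for $0\le i,j<\ell$. The nodes lie in $[1,e^{1/\varepsilon}]$ and are $1/(\varepsilon\ell^2)$-separated. The entries of $V^{-1}$ are coefficients of Lagrange polynomials, so they are at most $((1+e^{1/\varepsilon})\varepsilon\ell^2)^{\ell-1}$ in modulus. This proves (13).

It remains to verify the hypothesis of Lemma 2.1(2) with $a\ge e^{-C\ell\log\ell}$.

*A cube for the Gaussian mean embedding.* Let $x^0$ be the embedding of the uniform measure on the centers. The vectors $u=\sum_iv_ik_\varepsilon(\cdot,y_i)$ with $\sum_iv_i=0$ form a space of dimension $2M-1\ge M$, and they satisfy $|v|\le\|u\|/\sqrt\eta$. Hence $x^0+u\in E$ whenever $\|u\|\le\sqrt\eta/(2M)$. We can take $a=\sqrt\eta/(2M^{3/2})$.

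*A cube for the Sinkhorn embedding.* Number the centers $y_1,\dots,y_{2M}$ and put $r=\eta/(8M^{3/2})$. For $v\in[-r,r]^M$, define weights $\omega(v)$ on the centers by the linear system
$$(\mathbf G\omega(v))_{2i}=e^{v_i}(\mathbf G\mathbf 1)_{2i},\qquad(\mathbf G\omega(v))_{2i-1}=(\mathbf G\mathbf 1)_{2i-1}.$$
These weights are positive, because $|\omega(v)-\mathbf 1|\le\eta^{-1}\sqrt M\cdot2M\cdot2r=\frac12$.

The function $u_v=\log G_{\omega(v)}-\log G_{\omega(0)}$ equals $v_i$ at $y_{2i}$ and $0$ at $y_{2i-1}$. It is $2\sqrt d/\varepsilon$-Lipschitz on $\Omega$, since $|\nabla\log G_\omega|\le\sqrt d/\varepsilon$ there. Let $B_j$ be the cube of side $\varsigma=r\min\{1,\varepsilon/(4d)\}$ centered at $y_j$. These cubes are disjoint subsets of $\Omega$.

Let $F_i(v)$ be the average of $u_v$ over $B_{2i}$ minus its average over $B_{2i-1}$. Then $F$ is continuous and $|F(v)-v|_\infty\le r/2$. For each $\sigma\in\{\pm1\}^M$, the map $v\mapsto v-F(v)+r\sigma/2$ sends $[-r,r]^M$ to itself. Brouwer's theorem gives a point $v^\sigma$ with $F(v^\sigma)=r\sigma/2$.

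Let $x(v)\in E$ correspond to $\omega(v)$ in (11). The functions $e_i=(1_{B_{2i-1}}-1_{B_{2i}})/\sqrt{2\varsigma^d}$ are orthonormal and have mean zero, so
$$\langle x(v^\sigma)-x(0),e_i\rangle=a\sigma_i,\qquad a=\tfrac12\varepsilon r\sqrt{\varsigma^d/2}.$$
By (13), $e^{-C\ell\log\ell}\le a\le\frac12$ for large $\ell$. ∎

### 4.4 Dependence on the Bag Size

**Lemma 4.6.** Let $m<\infty$. For the sliced Wasserstein, mean and Sinkhorn embeddings, every admissible pair satisfies $v^c+\rho^2\lesssim e_m$. Moreover $\mathcal R_{n,m}\gtrsim e_m$.

*Proof.* *Upper bounds.* For mean embeddings, $x_{\hat\mu}$ is an average of $m$ independent bounded vectors with mean $x_\mu$. Hence $\mathbb E\|x_{\hat\mu}-x_\mu\|^2\lesssim1/m$. Lemma A.1 gives the same bound for the Sinkhorn embedding. In both cases apply (6).

For the sliced Wasserstein embedding, put $H=\|x_{\hat\mu}-x_\mu\|_{L^1}$. The $L^1$ distance between two quantile functions equals the $L^1$ distance between the distribution functions. An empirical distribution function has pointwise variance at most $1/(4m)$, so $\mathbb EH^2\lesssim1/m$.

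Let $u=\Phi(x_{\hat\mu})-\Phi(x_\mu)$. The elements of $E$ are uniformly bounded functions, so $\|u\|^2\lesssim H$. For the same reason, every $x\in E$ satisfies
$$|\langle u,\Phi(x)\rangle|\le\big|\|x_{\hat\mu}-x\|^2-\|x_\mu-x\|^2\big|\lesssim H.$$
Thus $v\lesssim m^{-1/2}$ and $\|T_{\mathcal L}^{1/2}u\|\lesssim H$. By (7), $\rho^2\lesssim\mathbb EH^c\lesssim m^{-c/2}$.

*Lower bound for the sliced Wasserstein embedding.* Take $p=\frac12$ and $p'=\frac12+\eta m^{-1/2}$. For a small constant $\eta>0$, Pinsker's inequality gives $\mathrm{TV}(\nu_p^{\otimes m},\nu_{p'}^{\otimes m})\le\frac12$. Let $\mathcal L$ be uniform on $\{\nu_p,\nu_{p'}\}$.

The vector $u=\Phi(x_{\nu_p})-\Phi(x_{\nu_{p'}})$ is an eigenvector of $T_{\mathcal L}$ with eigenvalue $\|u\|^2/4$, and $\|u\|^2\asymp m^{-1/2}$ by (8). So $f_*=(\|u\|/2)^{c-1}u/\|u\|$ is admissible, and its two values differ by $2^{1-c}\|u\|^c$. Apply Lemma 3.2(2).

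*Lower bound for the other embeddings.* For $t\in[0,1]$, let $\mu^t=\nu_t$ in the case of a mean embedding. In the Sinkhorn case, let $\mu^t$ be the measure (12) with $\omega=\nu_t$. In both cases $\mu^t=\nu_{p(t)}$, where $p$ is smooth and maps $(0,1)$ into $(0,1)$.

The function $t\mapsto K(x_{\mu^t},x_{\mu^0})$ is smooth. It is not constant, because $x_{\mu^1}\ne x_{\mu^0}$. So its derivative is bounded away from zero on some interval $[t_0,t_0+\eta]\subset(0,1)$. Put $t_1=t_0+\eta m^{-1/2}$. After decreasing $\eta$, bags from $\mu^{t_0}$ and $\mu^{t_1}$ are within total variation $\frac12$ for every $m$.

Let $\mathcal L$ be uniform on $\{\mu^0,\mu^{t_0},\mu^{t_1}\}$, and put $f_*=\Phi(x_{\mu^0})/\sqrt3$. Since $f_*\otimes f_*\preceq T_{\mathcal L}$, we have $f_*=T_{\mathcal L}^{1/2}g$ with $\|g\|\le1$. Because $\|T_{\mathcal L}\|\le1$, the pair is admissible for every $c\le2$. The values of $f_*$ at $\mu^{t_0}$ and $\mu^{t_1}$ differ by $\gtrsim m^{-1/2}$, so Lemma 3.2(2) applies. ∎

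*Proof of Theorem 4.1.* Lemma 4.6 accounts for the term $e_m$ in all the bounds.

In part 1, Lemmas 4.2–4.4 and Theorem 2.3(1) give the eigenvalue bounds and $\mathcal N^*(\lambda)\lesssim\lambda^{-1/b}$. The upper bound on the risk is Theorem 3.1 with $\lambda=n^{-b/(bc+1)}$. The lower bound is Lemma 3.2(1) with $J=\lfloor\eta n^{1/(b_*c+1)}\rfloor$, for a small constant $\eta>0$.

In part 2, the upper bound follows from Lemma 4.5, Theorem 2.3(3), and Theorem 3.1 with $\lambda=1/n$. For the lower bound, let $\ell$ be the largest even integer below $\eta(\log n/\log\log n)^{1/(d+1)}$, and put $M=\ell^d/2$. If $\eta$ is small, Lemma 4.5 gives $(\lambda^*_{2^M})^c>2^M/n$. Lemma 3.2(1) then yields $\mathcal R_{n,m}\ge2^M/(30n)$, and $M\asymp\Psi_1(n)$. ∎

## 5 Conclusion

The eigenvalue decay that earlier analyses of kernel distribution regression assume can be computed, in the worst case, from the Kolmogorov widths of the embedding. For the sliced Wasserstein, Sobolev mean and Brenier embeddings this gives the exact minimax exponent as a function of the dimension. For the Gaussian mean and Sinkhorn embeddings the rate in $n$ is $n^{-1+o(1)}$ in every dimension, with a correction that exceeds every power of $\log n$.

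Some finer points remain open. We have not identified the $n^{o(1)}$ factor in Theorem 4.1(1), the power of $\log\log n$ in the Sinkhorn correction, or the dependence on $m$ for Brenier maps. Our constants are not tracked as $d$ grows. Finally, the optimality in $m$ concerns prediction from a test bag; when the test distribution is known exactly, we prove it only in the case treated in Appendix B.

## Appendix A: Sampling Error of the Sinkhorn Embedding

Bounds of the following type are known [3, 10]. We include a short contraction proof to make the uniformity in $\mu$ explicit.

**Lemma A.1.** For the Sinkhorn embedding, $\mathbb E\|x_{\hat\mu}-x_\mu\|^2\lesssim1/m$ uniformly in $\mu$.

*Proof.* Put $a=e^{-d/(2\varepsilon)}$, so that $a\le k_\varepsilon\le1$ on $\Omega^2$. Write $\operatorname{osc}=\max-\min$. The derivative of $(S_\nu h)(y)$ in the direction $u$ is $-\int u\,d\pi_y$, where $\pi_y\propto k_\varepsilon(y,\cdot)e^{h/\varepsilon}\nu$. Every $\pi_y$ dominates $a\bar\pi$, where $\bar\pi\propto e^{h/\varepsilon}\nu$ is a probability measure that does not depend on $y$. Integrating along a segment gives
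$$\operatorname{osc}(S_\nu h-S_\nu h')\le(1-a)\operatorname{osc}(h-h').$$
Let $g,\hat g$ be the potentials of $\mu,\hat\mu$, and let $h=S_Ug$. From $g=S_\mu h$ and $\hat g=S_{\hat\mu}S_U\hat g$ we get
$$\operatorname{osc}(\hat g-g)\le a^{-1}\operatorname{osc}(S_{\hat\mu}h-S_\mu h).$$
Since $\operatorname{osc}h\le d/2$, we may normalize $h$ so that $0\le h\le d/2$. The integrals defining $S_{\hat\mu}h$ and $S_\mu h$ are then at least $a$. Their difference is a centered average of $m$ independent bounded elements of the RKHS of $k_\varepsilon$. The norm of that space dominates the supremum norm, so $\mathbb E[\operatorname{osc}(\hat g-g)^2]\lesssim1/m$. Finally, $\|x_{\hat\mu}-x_\mu\|\le\operatorname{osc}(\hat g-g)$. ∎

## Appendix B: Sliced Wasserstein Regression with an Exact Test Distribution

Let $\mathcal R^{\rm ex}_{n,m}$ be defined as in (2), except that the predictor receives $\mu_0$ instead of $\hat\mu_0$. The lower bound below uses moment matching, which [18] applies to the related problem of estimating quantile means and covariances from bags.

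**Proposition B.1.** Consider the sliced Wasserstein embedding with $c=1$, and let $1<b<b_*=1+2/\bar d$. For large $n$ and all $m$,
$$n^{-b_*/(b_*+1)}+\frac1{\sqrt m\,\log^2n}\ \lesssim\ \mathcal R^{\rm ex}_{n,m}\ \lesssim\ n^{-b/(b+1)}+\frac1{\sqrt m}.$$

*Proof.* The upper bound follows from Theorem 4.1, Remark 2 and $v\lesssim m^{-1/2}$. The first term of the lower bound follows from Lemmas 3.2(1) and 4.2.

For the second term, put
$$k=\lceil\log_2(4n)\rceil,\qquad h=\frac1{4k\sqrt m},\qquad p_i=\tfrac12+ih\in[\tfrac12,\tfrac34]\quad(0\le i\le k).$$
Let $\mathcal L$ give mass $\pi_i=2^{-k}\binom ki$ to $\nu_{p_i}$. By (8), the Gram matrix of these points is $(q^{|i-j|})$ with $q=e^{-h/d}$. The minimum-norm interpolant of values $a_0,\dots,a_k$ therefore has squared norm
$$a_0^2+\sum_{i=1}^k\frac{(a_i-qa_{i-1})^2}{1-q^2}.$$
So there is $f$ in the unit ball with values $(-1)^ia$, where $a^2\asymp h/k$. We compare $f_*=f$ with $f_*=-f$.

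Let $B_p=\nu_p^{\otimes m}$. The two laws of one labelled bag differ by the product of the signed measures $\sum_i(-1)^i\pi_iB_{p_i}$ and $N(a,1)-N(-a,1)$. The ratio $\partial_p^kB_p/B_p$ is $k!$ times the $k$-th elementary symmetric polynomial in $m$ independent centered scores. Each score has variance $1/(p(1-p))\le16/3$ for $p\in[\frac12,\frac34]$. By Cauchy–Schwarz,
$$\|\partial_p^kB_p\|_1\le k!\binom mk^{1/2}(16/3)^{k/2}\le(16km/3)^{k/2}.$$
The integral formula for a $k$-th finite difference now gives
$$\Big\|\sum_i(-1)^i\pi_iB_{p_i}\Big\|_1\le(h/2)^k(16km/3)^{k/2}\le2^{-k}\le\frac1{4n}.$$
The two laws of the training data are thus within total variation $1/4$, while $\|f-(-f)\|^2_{L^2(\mathcal L)}=4a^2$. Le Cam's two-point argument yields $\mathcal R^{\rm ex}_{n,m}\gtrsim a^2\asymp m^{-1/2}(\log n)^{-2}$. ∎
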